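# Active Ranking and Matchmaking, without Sorting Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

El Ferchichi, Lerasle and Perchet (2024) showed how to rank $N$ players from noisy games, and how to learn a cheapest pairing of them, when every round has to be a perfect matching. Their proof uses the AKS sorting network and a hierarchy of anchors and clusters, and it loses a factor $\log^3N$. We give a short proof whose only outside ingredient is Hoeffding's inequality, and which lowers the loss to $\log N$. Players meet random opponents inside blocks of halving size. Two players are exchanged only when their win counts prove that they are out of order, so errors do not accumulate.

## 1. Introduction

**Background and motivation:** A game platform has to keep all its players busy while it learns their strengths. Sorting networks suit this constraint, because each layer is a matching. However, near-ties can add an error at every layer. El Ferchichi et al. (2024) therefore use a network of depth $\mathcal O(\log N)$ and run each comparison at accuracy about $\varepsilon/\log N$. We replace the network by an elementary procedure that works at accuracy $\varepsilon$ throughout.

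**Model and notations:** There are $N$ players, with $N$ even. In the analysis we name them $1,\dots,N$ from strongest to weakest; the algorithm does not see these names. Games are independent, and $i$ beats $j$ with probability $\frac12+\varepsilon(i,j)$. Here $\varepsilon(j,i)=-\varepsilon(i,j)$, $\varepsilon(i,i)=0$, and $\varepsilon(i,j)>0$ for $i<j$. The assumptions are those of El Ferchichi et al.

**Assumption 1.1 (Strong Stochastic Transitivity).** $\varepsilon(i,k)\ge\max\{\varepsilon(i,j),\varepsilon(j,k)\}$ whenever $i<j<k$.

**Assumption 1.2 (Stochastic Triangle Inequality).** $\varepsilon(i,k)\le\varepsilon(i,j)+\varepsilon(j,k)$ whenever $i<j<k$.

Put $\Delta_i=\varepsilon(i,i+1)$ and $g_i=\min\{\Delta_{i-1},\Delta_i\}$, with $\Delta_0=\Delta_N=\frac12$. A list of players is *$\varepsilon$-correct* if $i$ precedes $j$ whenever $\varepsilon(i,j)>\varepsilon$.

**Matching Cost:** Given a known threshold $\varepsilon^*\ge0$, a pair $\{i,j\}$ is *free* if $|\varepsilon(i,j)|\le\varepsilon^*$, and *costly* otherwise. The cost $C_M$ of a perfect matching $M$ is its number of costly pairs, and $C^*=\min_M C_M$.

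**Problem statement and objectives:** In round $t$ the algorithm picks a perfect matching $M_t$ and sees the results of its $N/2$ games. It should find the ranking and a matching of cost $C^*$ with probability at least $1-\delta$, where $\delta\in(0,1)$ is given. Its regret after $T$ rounds is $R_T=\sum_{t\le T}(C_{M_t}-C^*)$.

**Main Results:** For $0<\Delta\le\frac12$, write
$$H(\Delta)=\frac1{\Delta^2}\log\Big(\frac N\delta\log\frac1{\Delta^2}\Big).$$
El Ferchichi et al. give the following three guarantees with $\Lambda=\log^3N$. We prove them with $\Lambda=\log N$.

1. An $\varepsilon$-correct list is found in $\mathcal O(\Lambda\,\varepsilon^{-2}\log(N/\delta))$ rounds (their Lemma 2.2, our Lemma 2.3).
2. Player $i$ receives its exact rank within $\mathcal O(\Lambda H(g_i))$ games. The whole ranking takes $\mathcal O(\Lambda H(\min_i\Delta_i))$ rounds (their Theorem 2.7 and Corollary 2.8, our Theorem 2.4).
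3. An optimal matching is learned with regret
$$\mathcal O\Big(\sum_{i<N:\ \Delta_i>\varepsilon^*}H(\Delta_i-\varepsilon^*)+\Lambda\sum_{i<N}H(\Delta_i)\Big)$$
(their Theorem 3.4, our Theorem 3.2).

The third item needs a caveat. The formula printed in their Theorem 3.4 leaves out $\Lambda$, which we read as a misprint. That theorem is derived from their Theorem 2.7, which has the factor $\log^3N$, and both the paragraph introducing it and their conclusion mention this factor. Their algorithm also exceeds the printed formula (Remark 3.4). We do not prove the bound with $\Lambda=1$.

### 1.1. Related works

**Active ranking, exact and PAC:** Without the matching constraint, $\mathcal O(\sum_iH(g_i))$ games suffice for exact ranking (Ren et al., 2019). The loss of $\log^3N$ through accumulated errors already appears in the merge sort of Falahatgar et al. (2017). We rank by Borda scores, that is, by success against a random opponent, as do Shah & Wainwright (2018) and Heckel et al. (2019).

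From El Ferchichi et al. (2024) we keep the phases of accuracy $2^{-s}$, the use of two staggered partitions, the test against list neighbours, and the optimistic graph of Section 3. We remove their sorting network, their anchors, and the analysis that carries clusters from one phase to the next. Their later paper (El Ferchichi et al., 2026) treats a different, contextual model. We know of no other proof of the three guarantees.

**Combinatorial bandits:** Playing the best solution that has not been ruled out is the usual optimism principle (Kveton et al., 2015). Testing only at geometrically spaced sample sizes is a standard way to obtain $\log\log$ terms (Karnin et al., 2013).

**Parallel and noisy sorting algorithms:** Networks of logarithmic depth are due to Ajtai et al. (1983). Olesker-Taylor (2025) sorts with random matchings. Halving a window while re-ranking by local win counts is the idea of Klein et al. (2011) and Geissmann et al. (2017); see also Mao et al. (2018). These are the closest relatives of our procedure, but their error rates are bounded away from $\frac12$, so near-ties do not arise.

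Lemma 2.1 is a version of the classical principle that exchanging an inverted pair does no harm (see de Bruijn, 1974). Lemma 2.2 starts from an observation used in sortedness testing (Ergün et al., 2000): anything placed between an inverted pair is inverted with one of its ends. Our contribution is to combine these two facts with Borda scores so that near-ties cause no loss of accuracy.

### 1.2. Organization of the paper

Section 2 treats approximate and then exact ranking. Section 3 bounds the regret. The only result we quote is Hoeffding's inequality (Hoeffding, 1963): the mean $\bar X$ of $m$ independent Bernoulli($p$) variables satisfies $\mathbb P(|\bar X-p|>z)\le2e^{-2mz^2}$ for all $z>0$.

## 2. Ranking

### 2.1. Preliminary lemmas

The assumptions enter through two facts. The first is
$$\varepsilon(i,k)\ge\varepsilon(j,k)\quad\text{and}\quad\varepsilon(k,i)\le\varepsilon(k,j)\qquad\text{for all }i\le j\text{ and all }k.\tag{1}$$
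The two inequalities are equivalent. They follow from the signs if $i\le k\le j$, and from Assumption 1.1 otherwise. The second fact is that, for $\varepsilon>0$ and all players $a,b,c$,
$$\varepsilon(a,b)>\varepsilon\quad\Longrightarrow\quad\varepsilon(a,c)>\varepsilon/2\ \text{ or }\ \varepsilon(c,b)>\varepsilon/2.\tag{2}$$
This follows from Assumption 1.2 if $a<c<b$, and from (1) otherwise.

Fix $\varepsilon\in(0,\frac12]$ and a list $x_1,\dots,x_n$ of distinct players. A *violation* is an interval of positions $[u,v]$, with $u<v$, such that $\varepsilon(x_v,x_u)>\varepsilon$. Its *size* is $v-u+1$. The list is $\varepsilon$-correct exactly when it has no violation. A swap of two players is *sound* if it moves the stronger one to the earlier position.

**Lemma 2.1.** *After a sequence of sound swaps, every violation is contained in a violation of the original list.*

*Proof.* It is enough to treat one swap, at positions $p<q$, turning $x$ into $y$. Let $[u,v]$ be a violation of $y$. Set $u'=p$ if $u\in\{p,q\}$, and $u'=u$ otherwise. Set $v'=q$ if $v\in\{p,q\}$, and $v'=v$ otherwise. Then $[u,v]\subseteq[u',v']$. Also $x_{u'}$ is no stronger than $y_u$, and $x_{v'}$ is no weaker than $y_v$. By (1), $\varepsilon(x_{v'},x_{u'})\ge\varepsilon(y_v,y_u)>\varepsilon$. ∎

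A *block* is the set $S$ of players in an interval of positions. The *score* of $i\in S$ is $B(i)=\sum_{k\in S}\varepsilon(i,k)$. By (1), a player with a strictly larger score is stronger.

**Lemma 2.2.** *Suppose that $B(x_q)\le B(x_p)+\beta$ for all positions $p<q$ of a block $S$. Then every violation inside the block has size at most $4\beta/\varepsilon$.*

*Proof.* Let $[u,v]$ be such a violation, and put $a=x_v$ and $b=x_u$. Among $x_u,\dots,x_v$, let $U$ consist of the players $k$ with $\varepsilon(a,k)>\varepsilon/2$, and $V$ of those with $\varepsilon(k,b)>\varepsilon/2$. Then $b\in U$ and $a\in V$. By (2), the size of the violation is at most $|U|+|V|$.

Let $c$ be the weakest player in $U$. It precedes $a$ and is weaker than $a$, so
$$\beta\ \ge\ B(a)-B(c)=\sum_{k\in S}\big(\varepsilon(a,k)-\varepsilon(c,k)\big)\ \ge\ |U|\,\varepsilon/2.$$
Indeed, all terms are nonnegative by (1), and those with $k\in U$ exceed $\varepsilon/2$ because $\varepsilon(c,k)\le0$. Symmetrically, the strongest player $d$ in $V$ gives $\beta\ge B(d)-B(b)\ge|V|\,\varepsilon/2$. ∎

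### 2.2. PAC ranking

**Algorithm 1: BLOCKSORT$(P,\varepsilon,\delta)$**

The input is a set $P$ of even size $n\ge2$, listed in any order. Put $L=\lceil\log_2n\rceil$ and $m=\lceil2^{11}\varepsilon^{-2}\log(4nL/\delta)\rceil$.

For $h=2^L,2^{L-1},\dots,2$, make two passes. The first cuts the list into blocks after every position that is an even multiple of $h$. The second cuts it after every odd multiple of $h$. In a pass, all blocks $S$ do the following in parallel.

1. Play $m$ independent, uniformly random perfect matchings of $S$.
2. Give a player $i$ with $W_i$ wins the estimate $\hat B(i)=(|S|-1)(W_i/m-\frac12)$.
3. While the block has positions $p<q$ with $\hat B(x_q)>\hat B(x_p)+\varepsilon h/16$, swap $x_p$ and $x_q$.

Return the final list.

Every block has even size, at most $2h$, so each round is a perfect matching of $P$. Step 3 plays no games, and it ends because each swap decreases $\sum_pp\,\hat B(x_p)$.

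**Lemma 2.3.** *BLOCKSORT takes $2Lm=\mathcal O(\varepsilon^{-2}\log n\log(n/\delta))$ rounds. Its output is $\varepsilon$-correct with probability at least $1-\delta$.*

*Proof.* Given the history before a pass, the $m$ results of player $i$ are independent Bernoulli variables with mean $\frac12+B(i)/(|S|-1)$. Hence
$$\mathbb P\big(|\hat B(i)-B(i)|>\varepsilon h/32\big)\le2e^{-2m(\varepsilon/64)^2}\le\frac{\delta}{2nL}.$$
With probability at least $1-\delta$, all $2nL$ estimates are this accurate. Assume that they are.

Every swap then moves the player with the larger score to the earlier position, so it is sound. At the end of a pass, each block satisfies the hypothesis of Lemma 2.2 with $\beta=\varepsilon h/8$. So at that moment, *every violation of size greater than $h/2$ crosses a cut of that pass*.

Suppose that all violations have size at most $h$ before the two passes at scale $h$. This is true for $h=2^L$. We claim that afterwards they all have size at most $h/2$.

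A larger violation would cross a cut of the second pass. By Lemma 2.1, it would lie in a violation $I$ present at the end of the first pass. Having size greater than $h/2$, the interval $I$ would also cross a cut of the first pass. These two cuts are at least $h$ apart, so $I$ would have size greater than $h$. By Lemma 2.1 again, this contradicts our supposition.

After the scale $h=2$, all violations have size at most $1$, so there are none. ∎

### 2.3. Exact ranking

For $s\ge1$, put
$$\varepsilon_s=2^{-s},\qquad\delta_s=\frac{\delta}{6s^2},\qquad m_s=\Big\lceil\varepsilon_s^{-2}\log\frac{2N}{\delta_s}\Big\rceil .$$
Then $\sum_s\delta_s\le\delta/3$. If $i$ plays $j$ a total of $m_s$ times, the win frequency of $i$ minus $\frac12$ estimates $\varepsilon(i,j)$ to within $\varepsilon_s$, except with probability at most $\delta_s/N$.

**Algorithm 2: RANK**

Keep a *pool* $P$, initially containing all players. In phase $s=1,2,\dots$, until the pool is empty, do the following.

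1. Compute $x_1,\dots,x_n=\text{BLOCKSORT}(P,\varepsilon_s,\delta_s)$.
2. Play each of the matchings $\{x_1x_2,x_3x_4,\dots\}$ and $\{x_2x_3,\dots,x_nx_1\}$ for $m_s$ rounds. This gives estimates $\hat\varepsilon_u$ of $\varepsilon(x_u,x_{u+1})$ for $1\le u<n$. Put $\hat\varepsilon_0=\hat\varepsilon_n=\infty$.
3. Whenever $\min\{\hat\varepsilon_{u-1},\hat\varepsilon_u\}>2\varepsilon_s$, *label* $x_u$ with the $u$-th smallest number in $\{1,\dots,N\}$ that is not the label of a player outside $P$.
4. Remove from $P$ the players labelled in this phase. If their number is odd, leave one of them in.

The pool always has even size. Players outside it play one another, in any way for now; Section 3 chooses their games. Let $P_t$ be the pool in round $t$.

**Theorem 2.4.** *With probability at least $1-2\delta/3$, the following all hold. Every label is the player's true rank. Player $i$ is labelled within $\mathcal O(H(g_i)\log N)$ rounds. The pool is empty after $\mathcal O(H(\min_i\Delta_i)\log N)$ rounds, and*
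$$\sum_t|P_t|=\mathcal O\Big(\log N\sum_{i<N}H(\Delta_i)\Big).\tag{3}$$

*Proof.* Outside an event of probability at most $\sum_s2\delta_s$, in every phase $s$ the list is $\varepsilon_s$-correct and the estimates of step 2 are accurate to within $\varepsilon_s$. Assume this.

*The labels are correct.* Let $x_u$ be labelled in phase $s$. If $u>1$, then $\varepsilon(x_{u-1},x_u)>\varepsilon_s$. By (1), every player $j$ weaker than $x_u$ has $\varepsilon(x_{u-1},j)>\varepsilon_s$, and so comes after $x_{u-1}$. Thus everyone before $x_u$ is stronger than $x_u$. Symmetrically, everyone after $x_u$ is weaker. So $x_u$ is the $u$-th strongest player of the pool. The labels outside the pool are correct by induction, hence so is that of $x_u$.

*The labels arrive in time.* Let $s_i$ be the first $s$ with $3\varepsilon_s<g_i$. Suppose that $i=x_u$ is in the pool in a phase $s\ge s_i$. By (1), $|\varepsilon(i,j)|\ge g_i>3\varepsilon_s$ for all $j\ne i$. The list is $\varepsilon_s$-correct, so $i$ is on the correct side of each neighbour. Hence $\hat\varepsilon_{u-1},\hat\varepsilon_u>2\varepsilon_s$, and $i$ is labelled in this phase.

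*Counting.* Phase $s$ lasts at most $\tau_s=\mathcal O(4^s\log N\log(Ns/\delta))$ rounds. Since $2^{s_i}\le6/g_i$,
$$\sum_{s\le s_i}\tau_s=\mathcal O(H(g_i)\log N).$$
This bounds the time at which $i$ is labelled. All players in the pool of phase $s$, except at most one, have $s_i\ge s$. The size of this pool is even, so it is at most $2\,|\{i:s_i\ge s\}|$. In particular, the pool is empty after phase $\max_is_i$, and
$$\sum_t|P_t|\le2\sum_i\sum_{s\le s_i}\tau_s=\mathcal O\Big(\log N\sum_iH(g_i)\Big).$$
Finally, $\sum_iH(g_i)\le2\sum_{i<N}H(\Delta_i)$. ∎

## 3. Gap estimation and Regret

We now schedule the players outside the pool.

**Algorithm 3: MATCH**

Keep a graph $G$ on the ranks $1,\dots,N$, initially the path with edges $\{k,k+1\}$. In round $t$, do the following.

1. Take a matching $F_t$ of maximum size in $G$. If the pool is empty and all edges of $F_t$ are *confirmed* (see step 3), stop. In that case return the labels, and $F_t$ completed arbitrarily to a perfect matching.
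2. Let the pool, if nonempty, play its next round of RANK. *Test* each edge of $F_t$ whose two ranks are labels of players outside the pool, by pairing those two players. Pair the remaining players arbitrarily.
3. When an edge $\{k,k+1\}$ completes its $m_s$-th test, for some $s$, compute the estimate $\hat\Delta_k$ of $\Delta_k$ from these tests. Delete the edge if $\hat\Delta_k>\varepsilon^*+\varepsilon_s$. Confirm it if $\hat\Delta_k\le\varepsilon^*-\varepsilon_s$.

For each $k$, think of the results of the tests between players $k$ and $k+1$ as an i.i.d. sequence drawn in advance. With probability at least $1-\delta/3$, for all $k$ and $s$, its first $m_s$ terms estimate $\Delta_k$ to within $\varepsilon_s$. Let $\mathcal E$ be the intersection of this event with that of Theorem 2.4, so that $\mathbb P(\mathcal E)\ge1-\delta$.

On $\mathcal E$, no free edge is deleted and no costly edge is confirmed. An edge with $\Delta_k\ne\varepsilon^*$ is deleted or confirmed by its $m_s$-th test, where $s$ is the first index with $2\varepsilon_s<|\Delta_k-\varepsilon^*|$. This takes at most
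$$m_s=\mathcal O\big(H(|\Delta_k-\varepsilon^*|)\big)\ \text{ tests.}\tag{4}$$

**Lemma 3.1.** *On $\mathcal E$, no perfect matching has more than $|F_t|$ free pairs. Moreover, if $D_t$ costly edges are tested in round $t$, then*
$$C_{M_t}-C^*\le|P_t|+D_t.$$

*Proof.* Let $\{i,j\}$ be free, with $i<j$. By (1), every edge $\{k,k+1\}$ with $i\le k<j$ is free, and hence still in $G$. So each free pair lies within one component of $G$. A component with $\ell$ vertices holds at most $\lfloor\ell/2\rfloor$ disjoint pairs. It is a path, so $F_t$ has exactly that many edges in it. This proves the first claim.

At most $|P_t|$ edges of $F_t$ touch the pool, and all the others are tested. Thus $M_t$ has at least $|F_t|-|P_t|-D_t$ free pairs. ∎

### 3.1. Wrapping up

**Theorem 3.2.** *With probability at least $1-\delta$, MATCH has all the guarantees of Theorem 2.4 and, at every time $T$ of its run,*
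$$R_T=\mathcal O\Big(\sum_{i<N:\ \Delta_i>\varepsilon^*}H(\Delta_i-\varepsilon^*)+\log N\sum_{i<N}H(\Delta_i)\Big).$$
*On the same event, if it stops, it returns the true ranking and an optimal matching. It does stop if no gap $\Delta_i$, $1\le i<N$, equals $\varepsilon^*$.*

*Proof.* Work on $\mathcal E$. Lemma 3.1 gives $R_T\le\sum_tD_t+\sum_t|P_t|$. A deleted edge is never tested again, so (4) bounds the first sum. The second is bounded by (3).

At a stop, all edges of $F_t$ are free, so the returned matching is optimal by Lemma 3.1. Once the pool is empty, each round that does not stop tests an edge that is neither deleted nor confirmed. If no gap equals $\varepsilon^*$, then (4) allows only finitely many such rounds. ∎

This completes the proof. The two remarks below only concern the comparison with the original statement.

**Remark 3.3 (A gap equal to the threshold).** The original stopping rule can also run forever when some $\Delta_i=\varepsilon^*$. No algorithm avoids this if $\delta<\frac12$. Take $N=4$, $\varepsilon^*=0.1$, and additive gaps with $(\Delta_1,\Delta_2,\Delta_3)=(0.1+\gamma,\,0.05,\,0.1+\gamma)$. The matching $\{\{1,2\},\{3,4\}\}$ is the unique optimum for $\gamma=0$, and it is not optimal for $\gamma>0$. An algorithm that succeeds at $\gamma=0$ returns this matching by some fixed time with probability above $\frac12$. By continuity, it does the same for small $\gamma>0$, where it is wrong.

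**Remark 3.4 (The printed regret bound).** Take $\varepsilon^*=0.15$, $\varepsilon(i,i+1)=0.1$, and $\varepsilon(i,j)=0.2$ for $j>i+1$. Then $C^*=0$, and the formula without $\Lambda$ reads $\mathcal O(N\log(N/\delta))$.

In the first phase of the original algorithm, no comparison can be declared confident. The sorting network therefore receives a uniformly random list, and its first layer is played $\Omega(\log^2N\log(N/\delta))$ times. A uniformly random perfect matching has one free pair on average. So, with probability $1-\mathcal O(1/N)$, this layer alone has regret $\Omega(N\log^2N\log(N/\delta))$. On the same instance, Theorem 3.2 gives $\mathcal O(N\log N\log(N/\delta))$.

## 4. Conclusion and future work

Two deterministic lemmas and Hoeffding's inequality suffice for ranking and matchmaking with perfect matchings. The remaining factor $\log N$ is the number of scales in BLOCKSORT. Sections 2.3 and 3 use that procedure only through Lemma 2.3. An algorithm that finds an $\varepsilon$-correct list in $\mathcal O(\varepsilon^{-2}\log(n/\delta))$ rounds would therefore remove the factor from all three guarantees. We leave its existence open.
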